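\documentclass{amsproc}
\usepackage{amsmath}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dL}{d_{\mathfrak{L}}}
\newcommand{\bPhi}{\overline{\Phi}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[The least distance to the floating body]{How close can a convex body be to its floating body?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For fixed $\delta\in(0,1/2)$ and $d\to\infty$, we show that the least logarithmic Hausdorff distance between a convex body $K\subset\R^d$ and its floating body $K_\delta$ is $\sqrt d/q-\frac23\max\{0,1-q^{-2}\}+o(1)$, where $q$ is the upper $\delta$-quantile of the normal law. Ellipsoids are therefore optimal up to $o(1)$ precisely when $\delta\geq 0.1586\ldots$; below this level they lose to truncated products of simplices. We also give a lower bound valid for all $d$ and $\delta$, which is sharp up to $o(1)$ when $\sqrt d\ll\log(1/\delta)\ll d$.
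\end{abstract}

\maketitle

\section{Introduction}

Let $K\subset\R^d$ be a convex body and let $\delta\in(0,1/2)$. The \textit{floating body} $K_\delta$ of \cite{BL} and \cite{SW} is the intersection of the closed half-spaces that contain at least a proportion $1-\delta$ of the volume of $K$. Fresen \cite{Fr} compared the two bodies by means of the \textit{logarithmic Hausdorff distance}. Because $K_\delta\subset K$, this distance takes the form
\[
\dL(K,K_\delta)=\inf\{t\geq1:\ x+t^{-1}(K-x)\subset K_\delta\text{ for some }x\in\mathrm{int}\,K_\delta\},
\]
where $\inf\emptyset=\infty$. It is an affine invariant of $K$, and its reciprocal is the size of the largest homothetic copy of $K$ that survives the removal of all $\delta$-caps.

For $\delta\leq8^{-d}$, Fresen found an upper bound on this distance that is essentially attained by the simplex. His lower bound, valid for $\delta<e^{-1}$, is $cd^{1/4}/\log(2/\delta)$. Today the volume estimate for $K_\delta$ of Paouris and Werner \cite{PW}, together with the solution of the slicing problem by Klartag and Lehec \cite{KL}, improves it to $c\sqrt{d/\log(1/\delta)}$, with an unspecified $c>0$. Such bounds do not say \textit{which} bodies are closest to their floating bodies, and that is our question. Put
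\[
m_d(\delta)=\inf_{K\subset\R^d}\dL(K,K_\delta),\qquad b_d(\delta)=\dL\big(B_2^d,(B_2^d)_\delta\big).
\]
Ellipsoids have no corners to lose and are homothetic to their floating bodies (see \cite{St} for the converse problem), so one might expect that $m_d=b_d$. Let $\bPhi$ be the tail function of the standard normal law, and define $q>0$ by $\bPhi(q)=\delta$. For fixed $\delta$ we have $b_d(\delta)=\sqrt d/q+o(1)$.

\begin{theorem}\label{fixed}
Fix $\delta\in(0,1/2)$. As $d\to\infty$,
\[
m_d(\delta)=\frac{\sqrt d}{q}-\frac23\max\Big\{0,\,1-\frac1{q^2}\Big\}+o(1).
\]
The infimum over centrally symmetric bodies is $\sqrt d/q+o(1)$.
\end{theorem}

There is thus a transition at $\delta=\bPhi(1)=0.1586\ldots$. For each smaller $\delta$, ellipsoids fail to be minimizers in all sufficiently high dimensions. For each $\delta\geq\bPhi(1)$ they are optimal up to $o(1)$; we do not decide whether they are then exact minimizers.

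The second term comes from skewness, which raises the quantiles of a nearly normal law beyond one standard deviation and lowers those within it. For the lower bound we test $K$ in the direction of a random point of $K$ itself. The central limit theorem for such directions was proposed and related to the Kannan--Lov\'asz--Simonovits problem by Jiang, Lee and Vempala \cite{JLV}, and its optimal rate is due to Liu \cite{Li}. That theorem accounts for the term $\sqrt d/q$, but its error is as large as the effect that we seek. We refine it to an Edgeworth expansion, and the constant $2/3$ then arises from the sharp third moment inequality of Chen and Klartag \cite{CK}. For the upper bound we need a body in which \textit{every} direction of nearly maximal extent has nearly maximal skewness. It is a product of simplices, cut by a ball and by a convex cubic constraint.

The same constant appears when the caps shrink with the dimension. In the next two theorems we write
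\[
\rho=\sqrt{2\log(1/\delta)/d}.
\]

\begin{theorem}\label{uniform}
There is a universal constant $C$ such that, for every $d\geq1$, every convex body $K\subset\R^d$ and every $\delta\in(0,1/2)$,
\[
\dL(K,K_\delta)\geq\frac1\rho-\frac23-C\rho .
\]
\end{theorem}

\begin{theorem}\label{small}
Let $\delta=\delta(d)$ satisfy $\log(1/\delta)/\sqrt d\to\infty$ and $\log(1/\delta)/d\to0$. Then
\[
m_d(\delta)=\frac1\rho-\frac23+o(1),\qquad b_d(\delta)=\frac1\rho+o(1).
\]
\end{theorem}

We do not determine the second term of $m_d$ when $\delta\to0$ with $\log(1/\delta)=O(\sqrt d)$.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm of a vector and the Hilbert--Schmidt norm of a matrix or tensor, and $\|\cdot\|_2=(\E|\cdot|^2)^{1/2}$. If $T$ is a symmetric tensor, $T(u)$ and $T(B)$ denote its contractions with a vector $u$ and a symmetric matrix $B$. The variable $G$ is standard normal, with density $\phi$. A random vector is \textit{isotropic} if it has mean zero and identity covariance, and a body is isotropic if its uniform distribution is. No condition is placed on the volume.

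Let $X$ be uniform in $K$. By definition,
\begin{equation}\label{depth}
x\in K_\delta\iff \PP\{\langle X,\xi\rangle\geq\langle x,\xi\rangle\}\geq\delta\quad\text{for all }\xi\in\R^d .
\end{equation}
If $0<\lambda<1/\dL(K,K_\delta)$, then
\begin{equation}\label{copy}
\lambda K+z\subset K_\delta\quad\text{for some }z\in\R^d.
\end{equation}
Conversely, if $0\in\mathrm{int}\,K$ and $\lambda K\subset K_\delta$, then $\dL(K,K_\delta)\leq1/\lambda$. This inclusion is equivalent to $\lambda h_K\leq F_K$ on $S^{d-1}$, where $h_K$ is the support function and $F_K$ is defined by $\PP\{\langle X,\theta\rangle\geq F_K(\theta)\}=\delta$.

The floating body of $B_2^d$ is a ball of radius $r=1/b_d(\delta)$, and the marginals of $B_2^d$ have density proportional to $(1-t^2)^{(d-1)/2}$. Hence $r\sqrt d=q+O(1/d)$ for fixed $\delta$, while $\log\delta=\frac d2\log(1-r^2)+O(\log d)$ for $r\leq1/2$. These two facts give the formulas for $b_d$ stated in the introduction.

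We quote four recent results, all from preprints of 2026. In each of them $X$ is an isotropic log-concave vector in $\R^d$, and $\kappa_k$ is its $k$th cumulant tensor.

First, Chen and Klartag \cite[Theorem 1.2 and Corollary 1.3]{CK} proved that
\begin{equation}\label{CK}
|\kappa_3|^2\leq4d,
\end{equation}
and that an isotropic simplex in $\R^n$ has $|\kappa_3|^2=s_nn$, where
\[
s_n=\frac{4(n-1)(n+2)}{(n+3)^2}\longrightarrow4 .
\]

Second, Letwin \cite[Theorem 1.2]{Le} proved that $\Var\langle BX,X\rangle\leq8|B|^2$ for symmetric $B$. By the Cauchy--Schwarz inequality this gives
\begin{equation}\label{quad}
|\kappa_3(u)|^2\leq8|u|^2,\qquad|\kappa_4(B,B')|\leq10|B||B'|.
\end{equation}

Third, Bizeul, Klartag and Lehec \cite[Theorems 1.1 and 1.2]{BKL} proved that $|\kappa_k(u)|\leq C_k|u|$ and, using a criterion of Song and Zhang, that the Poincar\'e constant is universally bounded. Thus
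\begin{equation}\label{KLS}
|\kappa_k|\leq C_k\sqrt d,\qquad\Var f(X)\leq C\,\E|\nabla f(X)|^2 .
\end{equation}

Fourth, $X$ has a Stein kernel: a field $\tau=\tau(X)$ of symmetric matrices with
\begin{equation}\label{stein}
\E\langle X,f(X)\rangle=\E\langle\tau,\nabla f(X)\rangle,\qquad\E\tau=I,\qquad\|\tau\|_2^2\leq2d
\end{equation}
for smooth compactly supported vector fields $f$. The construction is Fathi's \cite{Fa} and the bound is from \cite{CK}; see \cite[Corollary 4.3]{Li} for this formulation. Building on \cite{Le}, Liu \cite[Theorem 5.1]{Li} also showed that if $Y$ is an independent copy of $X$ and $W=\langle X,Y\rangle/\sqrt d$, then there is a random variable $\Gamma$ with
\begin{equation}\label{liu}
\E[Wf(W)]=\E[\Gamma f'(W)],\qquad\|\Gamma-1\|_2^2\leq20/d
\end{equation}
for smooth test functions $f$. We use (\ref{stein}) and (\ref{liu}) only for bounded $X$, so that no condition on the support of $f$ is needed.

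We also use some classical facts. A log-concave variable with variance $\sigma^2>0$ has density at most $1/\sigma$, and it exceeds its mean with probability at least $e^{-1}$ \cite[Lemmas 5.4 and 5.5]{LV}. If log-concave laws converge weakly to the normal law, their densities converge uniformly \cite[Proposition 2]{CS}. On a convex body, the $L^p$ and $L^2$ norms of a polynomial are comparable, with constants that depend only on $p$ and the degree \cite{Bo}.

\section{Directions drawn from the body}

In this section $K$ is isotropic, $X$ and $Y$ are independent and uniform in $K$, and
\[
W=\langle X,Y\rangle/\sqrt d,\qquad s=s(K)=|\kappa_3|^2/d\in[0,4].
\]
All error terms are uniform in $K$. Given $Y$, the variable $W$ is centered and log-concave, and its $k$th cumulant is $c_k=d^{-k/2}\kappa_k(Y^{\otimes k})$. Note that $\E c_2=1$ and $\E c_3=s/\sqrt d$.

\begin{lemma}\label{cumulants}
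We have $\|c_2-1\|_2+\|c_3\|_2\leq C/\sqrt d$, and $\|c_k\|_2\leq C_k/d$ for $k\geq4$.
\end{lemma}

\begin{proof}
The bound on $c_2=|Y|^2/d$ is Letwin's inequality with $B=I$. Fix $k\geq3$ and put $a_j=\|\kappa_k(Y^{\otimes j})\|_2$ for $0\leq j\leq k$. By isotropy and (\ref{KLS}), $a_1=a_0\leq C_k\sqrt d$.

Let $j\geq2$. The Poincar\'e inequality, applied to each entry, shows that $\kappa_k(Y^{\otimes j})$ is within $C_ka_{j-1}$ of its mean in $L^2$. By (\ref{stein}) that mean equals $(j-1)\E\kappa_k(Y^{\otimes(j-2)},\tau)$, which has norm at most $(j-1)\sqrt{2d}\,a_{j-2}$. Therefore
\begin{equation}\label{rec}
a_j\leq C_k\big(a_{j-1}+\sqrt d\,a_{j-2}\big).
\end{equation}
By induction $a_j\leq C_kd^{(1+\lfloor j/2\rfloor)/2}$, which proves the claim for $k=3$ and for $k\geq5$. When $k=4$, the mean of $\kappa_4(Y^{\otimes2})$ is $\kappa_4(I)$, of norm at most $10\sqrt d$ by (\ref{quad}). So in this case $a_2\leq C\sqrt d$, and (\ref{rec}) gives $a_3,a_4\leq Cd$.
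\end{proof}

\begin{lemma}\label{edgeworth}
Uniformly for $t$ in a bounded set,
\[
\PP\{W\geq t\}=\bPhi(t)+\frac{s}{6\sqrt d}(t^2-1)\phi(t)+o(d^{-1/2}).
\]
\end{lemma}

\begin{proof}
Each conditional moment of $W$ is a polynomial in $c_2-1,c_3,c_4,\ldots$. By lemma \ref{cumulants} and the comparison of $L^p$ norms, its monomials other than $1$ and $c_3$ have expectation $O(1/d)$. Hence, for each fixed polynomial $h$,
\begin{equation}\label{moments}
\E h(W)=\E h(G)+\frac{s}{6\sqrt d}\E h'''(G)+O(1/d).
\end{equation}
In particular $W$ converges to $G$ in law and in all moments. Consider the linear functional
\[
L(g)=\sqrt d\,\E[(\Gamma-1)g(W)]-\frac s2\E[Gg(G)].
\]
If $g=f'$ is a polynomial and $h(w)=wf(w)-f'(w)$, then $\E[(\Gamma-1)g(W)]=\E h(W)$ by (\ref{liu}). Gaussian integration by parts gives $\E h(G)=0$ and $\E h'''(G)=3\E[Gg(G)]$. Thus $L(g)\to0$ for polynomial $g$. For arbitrary $g$, (\ref{liu}) gives
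\begin{equation}\label{cont}
|L(g)|\leq C\big(\|g(W)\|_2+\|g(G)\|_2\big).
\end{equation}

Let $f_t$ be the bounded solution of Stein's equation
\[
wf_t(w)-f_t'(w)=\mathbf 1_{\{w\geq t\}}-\bPhi(t).
\]
Then $|f_t'|\leq1$, and $f_t'(w)$ is jointly continuous off the diagonal $w=t$ (see \cite[Lemmas 2.2 and 2.3]{CGS}). Since $W$ has no atoms, (\ref{liu}) extends to $f_t$ by mollification. Integrating Stein's equation against $(w^3-3w)\phi(w)$ gives $3\E[Gf_t'(G)]=(t^2-1)\phi(t)$. The lemma therefore asserts that $L(f_t')\to0$.

It suffices to check this along a sequence of bodies with $d\to\infty$ and $t\to t_0$. For any polynomial $g$, weak convergence and uniform integrability show that $\|(f_t'-g)(W)\|_2\to\|(f_{t_0}'-g)(G)\|_2$. By (\ref{cont}),
\[
\limsup|L(f_t')|\leq C\|(f_{t_0}'-g)(G)\|_2 .
\]
Polynomials are dense in Gaussian $L^2$, so the left side is zero.
\end{proof}

\begin{lemma}\label{lower}
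For fixed $\delta\in(0,1/2)$,
\[
\dL(K,K_\delta)\geq\frac{\sqrt d}q-\frac{s(K)}6\Big(1-\frac1{q^2}\Big)-o(1).
\]
\end{lemma}

\begin{proof}
Suppose that (\ref{copy}) holds, and put $t=\lambda\sqrt d$. By Chebyshev's inequality $K_\delta\subset\delta^{-1/2}B_2^d$. As $K$ contains the origin and a point of norm $\sqrt d$, both $|z|$ and $t$ are at most $2\delta^{-1/2}$. Apply (\ref{depth}) with $x=\lambda Y+z$ and $\xi=Y$, and average over $Y$. This gives
\[
\delta\leq\PP\{W\geq t+\Delta\},\qquad\Delta=t(c_2-1)+\langle z,Y\rangle/\sqrt d .
\]
Here $\Delta$ depends only on $Y$, $\E\Delta=0$ and $\|\Delta\|_2=O(d^{-1/2})$.

We claim that the shift $\Delta$ is negligible. Let $p_Y$ be the conditional density of $W$. By lemma \ref{cumulants} each conditional moment of $W$ converges in probability to the corresponding normal moment. By log-concavity, $e_Y=\sup|p_Y-\phi|$ then tends to zero in probability. On the event $\{c_2\geq1/2\}$ we have $e_Y\leq2$ and
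\[
\Big|\int_t^{t+\Delta}p_Y-\phi(t)\Delta\Big|\leq e_Y|\Delta|+\Delta^2 .
\]
The complementary event has probability $O(1/d)$, and there the left side is at most $1+|\Delta|$. Taking expectations and using the Cauchy--Schwarz inequality, we get $\PP\{W\geq t+\Delta\}=\PP\{W\geq t\}+o(d^{-1/2})$.

By lemma \ref{edgeworth} it follows that $t-s(t^2-1)/(6\sqrt d)\leq q+o(d^{-1/2})$. The left side has derivative $1+o(1)$ in $t$ on bounded sets, so
\[
t\leq q+\frac{s(q^2-1)}{6\sqrt d}+o(d^{-1/2}).
\]
Since $1/\lambda=\sqrt d/t$, the lemma follows.
\end{proof}

\section{Truncated products of simplices}

Lemma \ref{lower} suggests a body with $s(K)$ close to $4$, such as a product of simplices. However, the distance $\dL$ is decided by the worst direction rather than a typical one. We therefore remove the points that lie further out than a typical point, and then the remote points whose directions have too little skewness.

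Fix $n\geq2$, $\varepsilon\in(0,1)$ and $\ell\geq1$. Constants in this section may depend on these parameters and on $\delta$. Write $d=mn+n_0$ with $0\leq n_0<n$, and split each $x\in\R^d$ into blocks $x_0,\ldots,x_m$ of dimensions $n_0$ and $n_1=\cdots=n_m=n$. Let $Q$ be the product of isotropic regular simplices of these dimensions, and let $Z=(Z_0,\ldots,Z_m)$ be uniform in $Q$. The symmetries of the simplex show that, for bounded $f$,
\begin{equation}\label{sym}
\E[f(|Z_j|)Z_j]=0,\qquad\E[f(|Z_j|)Z_j\otimes Z_j]\text{ is a multiple of }I.
\end{equation}
Put $v=\Var(|Z_1|^2)/n$ and
\[
\Sigma^2=\Var|Z|^2=vd+O(1),\qquad S=\frac{|Z|^2-d}{\Sigma},\qquad R^2=d-\ell\Sigma .
\]
The cubic form $P(x)=\E\langle Z,x\rangle^3$ is a sum of cubic forms in the individual blocks, and $\E P(Z)=s_nd+O(1)$. Choose $M\geq4$, depending only on $n$, such that $M|x|^2-P(x)$ is convex on $Q$. For large $d$ define the convex body
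\begin{equation}\label{body}
K=\big\{x\in Q:\ |x|\leq R,\ \ M|x|^2-P(x)\leq(M-s_n+\varepsilon)d\big\}.
\end{equation}
The origin is an interior point of $K$, and
\begin{equation}\label{skew}
P(y)\geq(s_n-\varepsilon)d-M(d-|y|^2)\qquad(y\in K).
\end{equation}
By Hoeffding's inequality, $Z$ violates the cubic constraint with probability at most $e^{-cd}$. Moreover $\PP\{|Z|\leq R\}=\PP\{S\leq-\ell\}\to\bPhi(\ell)$. So the uniform law on $K$ is within $O(e^{-cd})$, in total variation, of the law of $Z$ given $S\leq-\ell$.

We first treat the directions in which $K$ almost reaches the sphere of radius $R$. The Fourier argument is the classical one for Edgeworth expansions \cite{BR}.

\begin{lemma}\label{near}
Fix $\delta$. Let $\theta\in S^{d-1}$ vary with $d$ so that $\eta=1-h_K(\theta)/R\to0$, and put $\omega=\eta+d^{-1/2}$. Then $P(\theta)\geq(s_n-\varepsilon)/\sqrt d-o(\omega)$ and
\[
F_K(\theta)=q+\frac{q^2-1}6P(\theta)-\frac{q\Sigma}{2d}\cdot\frac{\phi(\ell)}{\bPhi(\ell)}+o(\omega).
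\]
\end{lemma}

\begin{proof}
Choose $y\in K$ with $\langle y,\theta\rangle=R(1-\eta)$, and write $\theta=y/R+e$. Then $|e|^2\leq2\eta$, $|y_j|\leq C$ and $|y|^2=d-o(d)$. Hence
\[
|P(\theta)-P(y/R)|\leq C\sum_j\big(|e_j|/d+|e_j|^3\big)\leq C\big(\sqrt{\eta/d}+\eta^{3/2}\big)=o(\omega),
\]
and the first claim follows from (\ref{skew}).

Let $U=\langle Z,\theta\rangle$. By (\ref{sym}) the pair $(U,S)$ is isotropic in $\R^2$. It is a sum of independent centered vectors, the $j$th of which is bounded by $r_j=C(|e_j|+d^{-1/2})$, and
\[
\sum r_j^2\leq C,\qquad\sum r_j^3\leq C\omega,\qquad\sum r_j^4\leq C\omega^2 .
\]
Let $\psi$ be its characteristic function. For $|\zeta|\leq\omega^{-1/3}$ we have $|\zeta|\max r_j\to0$, and expanding the logarithm of each factor gives
\begin{equation}\label{low}
\psi(\zeta)=e^{-|\zeta|^2/2}\Big(1-\frac i6\E(\zeta_1U+\zeta_2S)^3+O\big(\omega^2(|\zeta|^4+|\zeta|^6)\big)\Big).
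\end{equation}

For larger $\zeta$ we use the estimate
\[
\big|\E\exp\big(i\langle u,Z_1\rangle+it|Z_1|^2\big)\big|\leq\big(1+c(|u|^2+t^2)\big)^{-1/4}.
\]
It holds near the origin because $(Z_1,|Z_1|^2)$ has nonsingular covariance, and on compact sets away from the origin because the phase is a nonconstant polynomial. Near infinity it follows from van der Corput's lemma on chords parallel to $u$, using the first derivative if $|u|\geq C|t|$ and the second otherwise. Now at least $cd$ blocks have $|y_j|\geq c$, and $|e|\to0$. So at least $c'd$ blocks have $|\theta_j|\geq c'/\sqrt d$. For large $d$ it follows that
\[
|\psi(\zeta)|\leq(1+c|\zeta|^2/d)^{-cd}\leq C|\zeta|^{-8}.
\]
The integral of this over $|\zeta|\geq\omega^{-1/3}$ is $O(\omega^2)$.

By (\ref{low}) and Fourier inversion, the density of $(U,S)$ is uniformly within $O(\omega^2)$ of
\[
\phi(w)\phi(x)\Big(1+\frac{\E U^3}6(w^3-3w)+\frac{\E U^2S}2(w^2-1)x+\frac{\E S^3}6(x^3-3x)\Big).
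\]
We have used $\E US^2=0$, which follows from (\ref{sym}). The other third moments are $O(\omega)$. Also $\E U^3=P(\theta)$ and, again by (\ref{sym}),
\[
\E U^2S=\frac{v+O(|\theta_0|^2)}{\Sigma}=\frac\Sigma d+o(\omega).
\]
Integrate this approximation over $[w,\infty)\times(-\infty,-\ell]$ and over $\R\times(-\infty,-\ell]$. The error is $O(\omega^{3/2})$ within the disc of radius $\omega^{-1/4}$, and outside that disc it is smaller still, by Hoeffding's inequality. In the quotient the terms containing $\E S^3$ cancel to first order. We obtain, uniformly in $w$,
\[
\PP\{U\geq w\mid S\leq-\ell\}=\bPhi(w)+\phi(w)\Big(\frac{w^2-1}6P(\theta)-\frac{w\Sigma}{2d}\cdot\frac{\phi(\ell)}{\bPhi(\ell)}\Big)+o(\omega).
\]
Inverting this relation near $w=q$ proves the second claim.
\end{proof}

In the remaining directions a few blocks may carry much of the variance, and the marginal need not be close to normal. The next lemma shows that such blocks can only help when $q>1$. Its proof retains both terms of the Bochner formula, an idea familiar from \cite{Kl2}.

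\begin{lemma}\label{noise}
Let $q>1$, and let $V$ be a nonconstant centered log-concave variable independent of $G$. Then $\PP\{V+\sigma G\geq\sigma q\}>\bPhi(q)$ for all $\sigma\geq0$.
\end{lemma}

\begin{proof}
We first show that if $T$ is centered with density $e^{-g}$, and $g(x)-a^2x^2/2$ is convex for some $a>0$, then
\begin{equation}\label{third}
a\,\E T^3\leq\E T^2 .
\end{equation}
After convolving with a narrow Gaussian, which changes $a$ arbitrarily little, we may assume that $g$ is smooth and $g''$ is bounded. The function $u(x)=e^{g(x)}\int_x^\infty ye^{-g(y)}dy$ satisfies $u'-g'u=-x$, and $u$ and $u'$ grow at most polynomially. Integration by parts gives
\[
\E T^3=2\E[Tu]=2\E[uu'],\qquad\E T^2=\E(u'-g'u)^2=\E\big[(u')^2+g''u^2\big],
\]
with all functions evaluated at $T$. Since $2auu'\leq(u')^2+a^2u^2$, this proves (\ref{third}).

For $a\geq0$, reweight the law of $V$ by $\phi(ax-q)$ and normalize. Let $\mu(a)$ be the mean of the resulting law, and let $\mu_2(a)$ and $\mu_3(a)$ be its central moments. By (\ref{third}), $a\mu_3\leq\mu_2$. The derivative $\mu'$ is the covariance of $x$ and $qx-ax^2$ under this law, so
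\[
\mu'=q\mu_2-a(\mu_3+2\mu\mu_2)\geq(q-1)\mu_2-2a\mu_2\,\mu .
\]
As $\mu(0)=0$ and $q>1$, an integrating factor shows that $\mu(a)>0$ for $a>0$. Now
\[
\frac{d}{da}\PP\{G+aV\geq q\}=\E[V\phi(aV-q)]
\]
has the sign of $\mu(a)$. Taking $a=1/\sigma$ proves the lemma for $\sigma>0$. For $\sigma=0$ we use $\PP\{V\geq0\}\geq e^{-1}>\bPhi(1)$.
\end{proof}

\begin{proof}[Proof of theorem \ref{fixed}]
The lower bounds follow from lemma \ref{lower}, since $0\leq s\leq4$ in general and $s=0$ for symmetric bodies. The ball gives the upper bound in the symmetric case, and also when $q\leq1$.

Let $q>1$, take $K$ from (\ref{body}), and put
\[
\lambda=\frac q{\sqrt d}+\frac\gamma d,\qquad\text{where}\quad\gamma<\gamma_0=\frac{(s_n-\varepsilon)(q^2-1)}6-\frac{q\sqrt v}{2\ell}.
\]
We claim that $\lambda h_K\leq F_K$ for large $d$. Otherwise there is a sequence of dimensions and unit vectors $\theta$ with $F_K(\theta)<\lambda h_K(\theta)$. We may assume that $\eta=1-h_K(\theta)/R$ tends to a limit $\eta_0\in[0,1]$.

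Suppose that $\eta_0=0$. In the notation of lemma \ref{near},
\[
\lambda h_K(\theta)=\lambda R(1-\eta)=q+\frac\gamma{\sqrt d}-\frac{q\ell\Sigma}{2d}-q\eta+o(\omega).
\]
That lemma and the inequality $\phi(\ell)/\bPhi(\ell)\leq\ell+1/\ell$ give
\[
F_K(\theta)-\lambda h_K(\theta)\geq q\eta+\frac{\gamma_0-\gamma}{\sqrt d}-o(\omega).
\]
This is positive for large $d$, a contradiction.

Suppose next that $\eta_0>0$. By permuting blocks we may arrange that $|\theta_1|\geq|\theta_2|\geq\cdots$. Pass to a subsequence on which $n_0$ is constant and $\theta_j\to u_j$ for each $j\geq0$. Choose $k=k(d)\to\infty$ so slowly that $k=o(d)$ and $\sum_{j\leq k}|\theta_j-u_j|^2\to0$. Put
\[
\sigma^2=1-\sum_j|u_j|^2,\qquad V=\sum_j\langle u_j,Z_j\rangle .
\]
The variable $V$ is centered and log-concave, with variance $1-\sigma^2$. The blocks $j\leq k$ contribute $o(1)$ to $S$ in $L^2$, and $|\theta_j|\leq k^{-1/2}$ for $j>k$. By (\ref{sym}) and Lindeberg's theorem, $(\langle Z,\theta\rangle,S)$ converges in law to $(V+\sigma G,G')$, where $V,G,G'$ are independent and $G'$ is standard normal. Thus $F_K(\theta)$ converges to the upper $\delta$-quantile $F$ of $V+\sigma G$. On the other hand,
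\[
h_K(\theta)\leq C\sqrt{k+1}+R\Big(\sum_{j>k}|\theta_j|^2\Big)^{1/2},
\]
so $1-\eta_0\leq\sigma$. If $\sigma<1$, lemma \ref{noise} gives $F>\sigma q\geq(1-\eta_0)q$. If $\sigma=1$, then $F=q>(1-\eta_0)q$. Since $\lambda h_K(\theta)\to(1-\eta_0)q$, we again have a contradiction.

The claim shows that $m_d(\delta)\leq1/\lambda=\sqrt d/q-\gamma/q^2+o(1)$. By choosing $n$ large, then $\varepsilon$ small and $\ell$ large, we can take $\gamma$ arbitrarily close to $\frac23(q^2-1)$.
\end{proof}

\section{Small caps}

When $\delta$ is very small, normal approximation gives way to the logarithmic Laplace transform, whose derivatives are the cumulants of exponential tilts. Its use in convex geometry goes back to Klartag \cite{Kl1}. The covariance of a tilt can be very large or very small, so we add a quadratic term before passing to the Legendre transform. The derivatives of the resulting Moreau envelope obey the same bounds at every point.

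Let $Y$ be uniform in an isotropic convex body, and define
\[
\Lambda(\xi)=\log\E e^{\langle\xi,Y\rangle},\qquad\Psi(x)=\sup_\xi\big(\langle\xi,x\rangle-\Lambda(\xi)-|\xi|^2/2\big).
\]
The function $\Psi$ is smooth on $\R^d$, tends to infinity at infinity, and has minimum $\Psi(0)=0$. Its Hessian is $A=(I+H)^{-1}$, where $H=\nabla^2\Lambda(\xi)$ and $\xi=\nabla\Psi(x)$. In particular $A=I/2$ at the origin. The constants in the next two lemmas are universal.

\begin{lemma}\label{derivatives}
At every point, for all vectors $u$ and symmetric matrices $B,B'$,
\begin{align*}
|\nabla^3\Psi|&\leq\sqrt d/4,&|\nabla^3\Psi(u)|^2&\leq\langle Au,u\rangle,\\
|\nabla^4\Psi|&\leq C\sqrt d,&|\nabla^4\Psi(B,B')|&\leq C|B||B'|.
\end{align*}
\end{lemma}

\begin{proof}
Tilt the law of $Y$ by $e^{\langle\xi,\cdot\rangle}$, center it, and apply $H^{-1/2}$. Let $\kappa_k$ denote the cumulants of the resulting isotropic log-concave law. The matrix $J=H^{1/2}A$ satisfies $0\leq J\leq I/2$ and $J^2\leq A$. Since the derivative of $\xi$ with respect to $x$ is $A$,
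\[
\nabla^3\Psi(u_1,u_2,u_3)=-\nabla^3\Lambda(Au_1,Au_2,Au_3)=-\kappa_3(Ju_1,Ju_2,Ju_3).
\]
The first two bounds now follow from (\ref{CK}) and (\ref{quad}).

Put $D_i=J\kappa_3((I-A)^{1/2}e_i)J$, where $(e_i)$ is the standard basis. Differentiating again, and using $H^{1/2}AH^{1/2}=I-A$, we get
\[
\nabla^4\Psi(u_1,\ldots,u_4)=-\kappa_4(Ju_1,\ldots,Ju_4)+\sum_{ab|ce}\sum_i\langle D_iu_a,u_b\rangle\langle D_iu_c,u_e\rangle,
\]
where the outer sum runs over the three pairings of $\{1,2,3,4\}$. The term with $\kappa_4$ obeys both of the remaining bounds, by (\ref{KLS}) and (\ref{quad}). By (\ref{quad}) again, the Gram matrix $(\langle D_i,D_j\rangle)$ and the matrix $\sum D_i^2$ are both at most $8I$. Hence $|\sum D_i\otimes D_i|\leq8\sqrt d$. By the Cauchy--Schwarz inequality, the contractions $\sum\langle D_i,B\rangle\langle D_i,B'\rangle$ and $\sum\tr(D_iBD_iB')$ are at most $8|B||B'|$ in absolute value.
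\end{proof}

\begin{lemma}\label{average}
For all $a\geq0$ and $z\in\R^d$,
\[
\E\Psi(aY+z)\geq d\Big(\frac{a^2}4-\frac{a^3}{12}-Ca^4\Big).
\]
\end{lemma}

\begin{proof}
Let $z(a)$ be the unique point that minimizes the left side, and let $g(a)$ be the minimum. Then $z(0)=0$, $g(0)=0$, and $z$ is smooth by the implicit function theorem. We evaluate all derivatives of $\Psi$ at $aY+z(a)$, and we let $\tau$ be the Stein kernel of $Y$.

Differentiating the equation $\E\nabla\Psi=0$ gives $\E[A(Y+z')]=0$. By (\ref{stein}) and lemma \ref{derivatives},
\[
\E\langle Az',z'\rangle=-\E\langle Y,Az'\rangle=-a\E\nabla^3\Psi(\tau,z')\leq a\sqrt{2d}\,\big(\E\langle Az',z'\rangle\big)^{1/2}.
\]
So $\E\langle Az',z'\rangle\leq2a^2d$. The same two tools now give
\[
\Big|\frac d{da}\E\tr A\Big|=\big|a\E\nabla^4\Psi(I,\tau)+\E\nabla^3\Psi(I,z')\big|\leq Cad,
\]
and hence $\E\tr A\geq d/2-Ca^2d$.

Let $T=\E\nabla^3\Psi$. Viewed as a function of $Y$, the matrix $A-\E A-aT(Y)$ has mean zero, as does its gradient, and its second derivative is $a^2\nabla^4\Psi$. Two applications of the Poincar\'e inequality bound its $L^2$ norm by $Ca^2\sqrt d$. Since $\|T(Y)\|_2=|T|\leq\sqrt d/4$,
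\[
\|A-\E A\|_2\leq\big(a/4+Ca^2\big)\sqrt d .
\]
Finally, (\ref{stein}) implies that $\|\tau-I\|_2\leq\sqrt d$, so
\begin{align*}
g'(a)=\E\langle Y,\nabla\Psi\rangle=a\E\langle\tau,A\rangle&=a\E\tr A+a\E\langle\tau-I,A-\E A\rangle\\
&\geq ad\big(1/2-a/4-Ca^2\big).
\end{align*}
Integration completes the proof.
\end{proof}

\begin{proof}[Proof of theorem \ref{uniform}]
Take $K$ to be isotropic. If $x\in K_\delta$, then (\ref{depth}) and Markov's inequality give $\langle\xi,x\rangle-\Lambda(\xi)\leq\log(1/\delta)=d\rho^2/2$ for all $\xi$. Therefore
\[
\Psi(x+w)\leq d\rho^2/2+|w|^2/2\qquad(x\in K_\delta,\ w\in\R^d).
\]
Let $0<\lambda<1/\dL(K,K_\delta)$ and take $z$ from (\ref{copy}). Put $x=\lambda Y+z$ and $w=\lambda Y$, and apply lemma \ref{average} with $a=2\lambda$. We obtain
\[
\rho^2\geq\lambda^2-\tfrac43\lambda^3-C\lambda^4 .
\]
There are universal constants $C_1,\rho_0>0$ such that this fails at $\lambda_1=\rho+\frac23\rho^2+C_1\rho^3$ whenever $\rho\leq\rho_0$. In that case
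\[
\dL(K,K_\delta)\geq\frac1{\lambda_1}\geq\frac1\rho-\frac23-C_1\rho .
\]
For $\rho>\rho_0$ the theorem is trivial once $C\geq\rho_0^{-2}$.
\end{proof}

\begin{proof}[Proof of theorem \ref{small}]
The hypotheses say that $\rho\to0$ and $\rho^2\sqrt d\to\infty$. In view of theorem \ref{uniform} and section 2, only the upper bound on $m_d$ remains. Take $K$ from (\ref{body}) with $\ell=1$, fix $\gamma<(s_n-\varepsilon)/6$, and put $\lambda=\rho+\gamma\rho^2$. The estimates below are uniform in $y\in K$, with constants depending only on $n$, $\varepsilon$ and $\gamma$.

Given $y\in K$, let $Z'$ have density $f(x)=\prod_jf_j(x_j)$ with respect to the law of $Z$, where
\[
f_j(x_j)=1+\lambda\langle y_j,x_j\rangle-\lambda^2(|x_j|^2-n_j).
\]
These are probability densities for large $d$. By (\ref{sym}),
\[
\E Z'=\lambda y,\qquad\E|Z'|^2=d-\lambda^2\Sigma^2 .
\]
The mean of $M|Z'|^2-P(Z')$ is $(M-s_n+o(1))d$. This variable and $|Z'|^2$ both have variance $O(d)$, and $\lambda^2\Sigma^2/\sqrt d\to\infty$. Hence $\PP\{Z'\in K\}\to1$.

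Using $(1+u)\log(1+u)=u+u^2/2-u^3/6+O(u^4)$, then (\ref{sym}), and then (\ref{skew}) with $M\lambda\leq3$, we get
\begin{align*}
\E\log f(Z')&=\frac{\lambda^2}2|y|^2-\frac{\lambda^3}6P(y)+O(\lambda^4d)\\
&\leq d\Big(\frac{\lambda^2}2-\frac{s_n-\varepsilon}6\lambda^3+O(\lambda^4)\Big)\leq\log(1/\delta)-2c\rho^3d
\end{align*}
for some $c>0$ and all large $d$. The standard deviation of $\log f(Z')$ is $O(\rho\sqrt d)=o(\rho^3d)$. So $f(Z')\leq\delta^{-1}e^{-c\rho^3d}$ with probability tending to one.

For any unit vector $\theta$, the variable $\langle Z'-\lambda y,\theta\rangle$ is centered, with variance at least $1/2$ and bounded fourth moment. It is therefore nonnegative with probability at least some $c'>0$. Changing measure back to $Z$, we conclude that for large $d$
\[
\PP\{Z\in K,\ \langle Z,\theta\rangle\geq\langle\lambda y,\theta\rangle\}\geq\frac{c'}2\,\delta e^{c\rho^3d}\geq\delta .
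\]
Conditioning on $Z\in K$ can only increase this probability. By (\ref{depth}), $\lambda K\subset K_\delta$, and so $m_d(\delta)\leq1/\lambda=1/\rho-\gamma+o(1)$. With $n$ large and $\varepsilon$ small, $\gamma$ may be taken arbitrarily close to $2/3$.
\end{proof}

\begin{thebibliography}{BKL}

\bibitem[BL]{BL} I. B\'ar\'any and D. G. Larman, \textit{Convex bodies, economic cap coverings, random polytopes}, Mathematika 35 (1988), 274--291.

\bibitem[BR]{BR} R. N. Bhattacharya and R. Ranga Rao, \textit{Normal approximation and asymptotic expansions}, Wiley, 1976.

\bibitem[BKL]{BKL} P. Bizeul, B. Klartag and J. Lehec, \textit{Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture}, arXiv:2610.05474.

\bibitem[Bo]{Bo} J. Bourgain, \textit{On the distribution of polynomials on high dimensional convex sets}, Lecture Notes in Math. 1469, Springer, 1991, 127--137.

\bibitem[CGS]{CGS} L. H. Y. Chen, L. Goldstein and Q.-M. Shao, \textit{Normal approximation by Stein's method}, Springer, 2011.

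\bibitem[CK]{CK} Y. Chen and B. Klartag, \textit{Digesting the proof of the sharp thin-shell inequality}, arXiv:2607.23307.

\bibitem[CS]{CS} M. Cule and R. Samworth, \textit{Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density}, Electron. J. Stat. 4 (2010), 254--270.

\bibitem[Fa]{Fa} M. Fathi, \textit{Stein kernels and moment maps}, Ann. Probab. 47 (2019), 2172--2185.

\bibitem[Fr]{Fr} D. Fresen, \textit{Comments on the floating body and the hyperplane conjecture}, arXiv preprint, February 2011.

\bibitem[JLV]{JLV} H. Jiang, Y. T. Lee and S. S. Vempala, \textit{A generalized central limit conjecture for convex bodies}, arXiv:1909.13127.

\bibitem[Kl1]{Kl1} B. Klartag, \textit{On convex perturbations with a bounded isotropic constant}, Geom. Funct. Anal. 16 (2006), 1274--1290.

\bibitem[Kl2]{Kl2} B. Klartag, \textit{Logarithmic bounds for isoperimetry and slices of convex sets}, Ars Inven. Anal. (2023), Paper No. 4.

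\bibitem[KL]{KL} B. Klartag and J. Lehec, \textit{Affirmative resolution of Bourgain's slicing problem using Guan's bound}, Geom. Funct. Anal. 35 (2025).

\bibitem[Le]{Le} B. Letwin, \textit{The KLS constant is $O(\log^{1/4}n)$}, arXiv:2607.24164.

\bibitem[Li]{Li} T. Liu, \textit{Stein kernels and normal approximation for log-concave bilinear forms}, arXiv:2608.27657.

\bibitem[LV]{LV} L. Lov\'asz and S. Vempala, \textit{The geometry of logconcave functions and sampling algorithms}, Random Structures Algorithms 30 (2007), 307--358.

\bibitem[PW]{PW} G. Paouris and E. M. Werner, \textit{Relative entropy of cone measures and $L_p$ centroid bodies}, Proc. London Math. Soc. 104 (2012), 253--286.

\bibitem[SW]{SW} C. Sch\"utt and E. Werner, \textit{The convex floating body}, Math. Scand. 66 (1990), 275--290.

\bibitem[St]{St} A. Stancu, \textit{The homothety conjecture for centrally symmetric planar convex bodies and bodies of revolution}, arXiv:2612.31613.

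\end{thebibliography}

\end{document}
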